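# Exact Bellman Updates for Robust MDPs with Tree and Network Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two exact algorithms for Bellman updates in $s$-rectangular robust Markov decision processes in which nature pays for moving probability mass between states. The first applies when the cost is a tree metric, a class that contains every weighted $L_1$ norm and the Wasserstein distance on the line. It is deterministic and takes optimal time $O(SA)$ for $S$ states and $A$ actions. The second is randomized and applies to general costs. On any network its expected cost is essentially that of $O(\log S)$ shortest path computations per action. Both algorithms return an optimal decision rule and worst-case transition probabilities. Neither traces nature's solution path, which we show can have $\Omega(S^2)$ segments even on the line.

## 1. Introduction

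A robust Markov decision process (RMDP) evaluates a policy against the worst transition probabilities in an *ambiguity set*. When this set is $s,a$-rectangular (Iyengar, 2005; Nilim & El Ghaoui, 2005) or $s$-rectangular (Wiesemann et al., 2013), dynamic programming applies. Each Bellman update is then an optimization problem, however, whereas a nominal update takes only $O(SA)$ operations per state.

Ho et al. (2018, Theorem 3) compute exact $s$-rectangular updates for weighted $L_1$ norms in time $O(CSA\log(CSA))$, where $C\le S$ is the number of distinct weights. They trace nature's response to every budget by a homotopy method and then bisect over the breakpoints. They leave Wasserstein balls to future work.

We improve both the running time and the scope of this theorem. A weighted $L_1$ norm is the cost of transporting mass on a star. Our first result (Theorem 3) gives time $O(SA)$ on *every tree*. Our second (Theorem 4) gives quasi-linear time on *every network*, and also covers higher-order Wasserstein balls on grids. The table compares the time for one exact update with the best earlier methods known to us.

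| Ambiguity set | Earlier methods | This paper |
|---|---|---|
| Weighted $L_1$ norm | $O(SA\log(SA))$ | $O(SA)$, deterministic |
| Transport on a tree | at least $S^2A$ | $O(SA)$, deterministic |
| Transport on a planar graph or fixed-dimensional grid | at least $S^2A$ | $O(SA\log(SA))$, expected |
| Transport on a digraph with $S$ nodes and $m$ arcs | at least $S^2A$ | $O(A(m+S\log S+\log A)\log S)$, expected |

The closest later work is as follows. Ho et al. (2021) embed the 2018 methods in policy iteration. Ho et al. (2026) show that the dual of the weighted $L_1$ subproblem has at most $2S-3$ breakpoints and solve it in time $O(S\log S)$. Combining this with the 2018 bisection gives the first entry of the table. Zhong & Ye (2026) solve $s,a$-rectangular weighted $L_1$ and Wasserstein subproblems exactly, the latter from the full $S\times S$ cost matrix. Grand-Clément & Kroer (2021) and Yu et al. (2023) study a different model, whose Wasserstein ball contains distributions over transition kernels.

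Our tree algorithm follows the idea of shrinking a problem while searching for its parameter (Megiddo, 1983; Frederickson, 1991; Fernández-Baca & Slutzki, 1997), and it uses tree contraction (Miller & Reif, 1985). Two difficulties arise here. A contracted path has no summary of constant size, and the parameter values that must be tested depend on the whole tree. We also use the weighting scheme of Cole (1987). Other borrowed techniques are credited where they appear.

Section 2 defines the model. Section 3 gives search procedures for one action, and Section 4 combines them across actions. Proofs are in Appendix A.

**Notation:** $\Delta^S$ is the probability simplex, $F'_+$ and $F'_-$ are right and left derivatives, and logarithms are at least 1. Time counts arithmetic operations, comparisons and, for randomized algorithms, draws of uniform integers. Medians and weighted medians take linear time (Blum et al., 1973).

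## 2. Robust Bellman Updates

Fix a state and a value function $v$. Each action $a$ has a nominal distribution $\bar p_a\in\Delta^S$, a vector $z_a=r_a+\gamma v\in\mathbb R^S$, and finite costs $c_a(i,j)\ge0$ with $c_a(i,i)=0$. Changing $\bar p_a$ to $p$ costs nature

$$W_a(p)=\min_{x\ge0}\Big\{\sum_{i,j}c_a(i,j)x_{ij}\;:\;x\mathbf 1=\bar p_a,\ x^{\mathsf T}\mathbf 1=p\Big\}.$$

For a budget $\kappa\ge0$, the $s$-rectangular update is

$$\max_{d\in\Delta^A}\ \min_{p_1,\dots,p_A\in\Delta^S}\Big\{\sum_a d_a\,z_a^{\mathsf T}p_a\;:\;\sum_aW_a(p_a)\le\kappa\Big\}.\tag{1}$$

To *solve* (1) is to compute its value and a saddle point. The case $A=1$ is the $s,a$-rectangular problem, whose value we call $q(\kappa)$. We drop the subscript $a$ when discussing one action.

The cost matrix is given implicitly. We say that $c$ has *transform time* $T\ge S$ if each of the following takes time $O(T)$:

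1. computing one row $c(i,\cdot)$;
2. given $y,y'\in\mathbb R^S$, finding for all $i$ a lexicographic minimizer $j$ of $(c(i,j)+y_j,\ y'_j)$, together with $c(i,j)$.

**Example 1 (Trees).** A *tree cost* is the path distance in a given tree with $O(S)$ nodes that contains the states and has edge lengths $w_e\ge0$. Two passes over the tree give $T=S$. Here $W(p)=\sum_ew_e|p(U_e)-\bar p(U_e)|$, where $U_e$ is the set of states on one side of $e$ (see Evans & Matsen, 2012). A star with the states as leaves gives the weighted $L_1$ norm. A path gives the 1-Wasserstein distance on the line.

**Example 2 (Networks).** Let $c$ be the distance in a strongly connected digraph that contains the states and has $n$ nodes, $m$ arcs and nonnegative lengths. Join each state $j$ to a new sink by an arc of length $y_j-\min y$, and compute distances to the sink. Ties are broken in linear time by propagating $y'$ through the strongly connected components of the tight arcs. Thus $T=m+n\log n$ (Fredman & Tarjan, 1987).

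For an undirected planar graph with $O(S)$ nodes, $T=S$. Indeed, the augmented graph has no $K_6$ minor, and single-source shortest paths take linear time on proper minor-closed classes (Tazari & Müller-Hannemann, 2009).

**Example 3 (Grids).** Let the states be a product of $D$ sorted sets of reals, and let $c(i,j)=\sum_kh_k(i_k-j_k)$, where each $h_k$ is convex and takes constant time to evaluate. Squared Euclidean distance, for instance, gives 2-Wasserstein balls. One can minimize along one axis at a time (Felzenszwalb & Huttenlocher, 2012). Each one-dimensional problem asks for the row minima of a Monge matrix, which take time linear in its side length (Aggarwal et al., 1987). Thus $T=DS$.

As in Ho et al. (2018), we work with the least budget that achieves a value $u$,

$$g(u)=\min_{p\in\Delta^S}\{W(p):z^{\mathsf T}p\le u\}.$$

We compute it through the standard one-dimensional dual (see, e.g., Wu et al., 2020). For $t\ge0$, let

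$$\varphi_i(t)=\min_j\{c(i,j)+tz_j\},\qquad F(t)=\sum_i\bar p_i\varphi_i(t).$$

These functions are concave and piecewise linear, with final slope $\underline z=\min_jz_j$. We set $F'_-(0)=\infty$.

**Lemma 1.** *We have $W(p)+t\,z^{\mathsf T}p\ge F(t)$ for all $p\in\Delta^S$ and $t\ge0$. If $F'_+(t)\le u\le F'_-(t)$, then $g(u)=F(t)-tu$, and a minimizer $p$ can be computed from $t$ and $u$ in time $O(T)$.*

In particular, $g$ is continuous and nonincreasing on $[\underline z,\infty)$, vanishes for large $u$, and is infinite below $\underline z$. The next result shows that methods which list its segments cannot be fast on trees.

**Proposition 1.** *For $S=2k+1$, there is an instance on the line in which $g$ and $q$ have at least $k^2$ linear segments.*

## 3. Parametric Search for $s,a$-rectangular Sets

This section finds the multiplier $t$ of Lemma 1 for one action. Section 4 needs this multiplier for a value $u$ that is not yet known, so we access $u$ only through comparisons.

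A *search procedure* faces a hidden number $u\ge\underline z$. To *ask at* $t$, it computes $F(t)$ and $F'_\pm(t)$ and is told whether $F'_+(t)\ge u$. It first asks at $0$ and outputs $0$ if the answer is no. Otherwise it maintains an open interval $I=(t_{\rm lo},t_{\rm hi})$, initially $(0,\infty)$, and asks only at points $t\in I$. A yes sets $t_{\rm lo}=t$, and a no sets $t_{\rm hi}=t$.

The procedure may stop only when $F$ is affine on $I$. It outputs $t_{\rm hi}$ if this is finite, and $t_{\rm lo}$ otherwise. The slope of $F$ on $I$ is at least $u$, so the output $t$ satisfies

$$F'_+(t)<u\le F'_-(t)\qquad\text{or}\qquad F'_+(t)=u=\underline z.\tag{2}$$

### 3.1. Tree Costs

We contract the tree as $I$ shrinks. When a node of degree two is removed, we may not yet know in which direction its mass travels. We therefore leave the mass on the new edge.

A *bundle* $B$ of length $L$ is a sequence of masses $\mu_k\ge0$ at nondecreasing positions $s_k\in[0,L]$. It defines the function

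$$B(\alpha,\beta)=\sum_k\mu_k\min\{\alpha+s_k,\ \beta+L-s_k\}.$$

A bundle is either empty or a *join* $(B_1,\mu,B_2)$, which places two bundles end to end with a mass $\mu$ between them. It is thus a binary tree, and an empty bundle has height zero.

Define $\varphi_x$ for all nodes of the tree by the same formula as for states. The algorithm maintains an affine function $f$ and a forest $H$ with distances $\delta$. Each edge $xy$ carries a bundle $B_{xy}$ of the same length. Each node $x$ carries a mass $\mu_x$ and *items* of two kinds:

- *lines*, which are affine functions $\ell$ of $t$;
- *stubs* $(B,\ell)$, where $B$ is a nonempty bundle and $\ell$ is affine.

The following invariants hold on $I$:

$$\varphi_x=\min\{\delta(x,y)+\ell:\ \ell\text{ is a line at a node }y\text{ in the component of }x\},\tag{3}$$

$$F=f+\sum_x\mu_x\varphi_x+\sum_{\text{edges }xy}B_{xy}(\varphi_x,\varphi_y)+\sum_x\ \sum_{\text{stubs }(B,\ell)\text{ at }x}B(\varphi_x,\ell).\tag{4}$$

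Initially $H$ is the given tree, with $n=O(S)$ nodes. State $j$ has mass $\bar p_j$ and the line $tz_j$, and everything else is zero or empty.

Each item at $x$ has a *test* $(x,\lambda)$, which compares $\varphi_x$ with an affine function $\lambda$. For a line $\ell$, we take $\lambda=\ell$. For a stub $((B_1,\mu,B_2),\ell)$ whose parts have lengths $L_1,L_2$, we take $\lambda=\ell+L_2-L_1$. With $\psi=\varphi_x-\lambda$, the *status* of the test at $t$ is

$$\begin{cases}0&\text{if }\psi(t)<0\text{ and }\psi'_+(t)>0,\\ 1&\text{if }\psi(t)\ge0,\\ 2&\text{if }\psi(t)<0\text{ and }\psi'_+(t)\le0.\end{cases}$$

Since $\psi$ is concave, the status is nondecreasing in $t$. Each test has two *triggers*, which *fire* when the status is at least 1 and at least 2, respectively. The *time* of a trigger is the infimum of the $t\in I$ at which it fires, or $t_{\rm hi}$ if there is none.

A test is *decided* if its status is constant on $I$, which is the case if neither of its times lies in $I$. Its item can then be *simplified*: a line is deleted or recognized as equal to $\varphi_x$, and a stub loses a level of its bundle.

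A single trigger time can depend on the whole forest. Nevertheless, we can select among all of them in linear time.

**Lemma 2.** *Consider a forest with a line in every component, the functions $\varphi_x$ defined by (3), an open interval $I$, and a multiset of triggers. Let $N$ be the total number of nodes, lines and triggers. The trigger time of any given rank can be computed deterministically in time $O(N)$.*

The proof, in Appendix A.3, finds a small sample of the triggers of each subtree that is representative whatever happens outside that subtree.

> **Algorithm 1: Search by contraction**
>
> Ask at $0$, and stop if the answer is no. For phases $k=1,2,\dots$, until $H$ is empty, let $N_k=(13/16)^{k-1}n$ and do the following.
>
> 1. Declare all items *open*.
> 2. While more than $N_k/8$ items are open:
>    - compute the three quartiles of their trigger times by Lemma 2;
>    - ask in turn at each quartile that lies in the current $I$;
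>    - simplify, once, each open item whose test is decided.
> 3. Among the nodes with degree at most two and no open item, choose an independent set containing at least half of them. Remove these nodes.

The rules for simplification and removal are given in Appendix A.4, with the proof of the following theorem.

**Theorem 1.** *For a tree cost, Algorithm 1 is a deterministic search procedure. Its remaining running time after $j$ answers is at most $R(j)$, for a nonincreasing function $R$ that depends only on $n$ and satisfies $\sum_{j\ge0}R(j)=O(S)$.*

In particular, the total time is $O(S)$. Section 4 uses the stronger bound on the sum.

### 3.2. General Costs

For general costs, a superset of the breakpoints of $F$ can be counted and sampled without being listed. This allows a randomized binary search of the kind used for slope selection (Matoušek, 1991). The details are in Appendix A.5.

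**Theorem 2.** *For a cost with transform time $T$, there is a randomized search procedure that asks $O(\log S)$ questions and takes time $O(T\log S)$, both in expectation.*

## 4. Coordinated Search for $s$-rectangular Sets

Let $G=\sum_ag_a$ and $u^\star=\min\{u:G(u)\le\kappa\}$. Ho et al. (2018, Theorem 2) identify this number with the Bellman update for weighted $L_1$ norms. The same holds here, and the multipliers give the decision rule.

**Lemma 3.** *The value of (1) is $u^\star$. Suppose that all costs have transform time $T$. Given multipliers $t_a$ satisfying (2) for $u=u^\star$, problem (1) can be solved in time $O(AT)$.*

We run one search procedure per action, with hidden number $u^\star$. A question from action $a$ asks whether $G(u_a)\le\kappa$, where $u_a=F'_{a,+}(t_a)$. Answering it directly would require a complete search for every other action.

There are two ways to avoid this cost. Either the largest or the smallest pending $u_a$ can always be compared with $u^\star$ without any search. Alternatively, the extra searches can be run on instances that have already been contracted.

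**Lemma 4.** *Suppose that each action has a search procedure.*

*(a) All procedures can be run for the hidden number $u^\star$ with an overhead of $O(\log A)$ per question.*

*(b) Suppose that the procedures are deterministic, that each has remaining time at most $R(j)$ after $j$ answers, and that $R$ is nonincreasing. Then all can be run for $u^\star$ in total time $O(SA+A\sum_jR(j))$.*

### 4.1. Computational Complexity

Theorem 1, Lemma 4(b) and Lemma 3 give our first main result.

**Theorem 3.** *If each action has a tree cost, then (1) can be solved exactly and deterministically in time $O(SA)$. In particular, this holds for weighted $L_1$ norms with arbitrary weights.*

The trees may differ between actions. The bound is optimal. Take the plain $L_1$ norm, $\kappa=0$, uniform $\bar p_a$ and $z_a=(1,\dots,S)$. If an algorithm leaves two entries of some $\bar p_a$ unread, then shifting mass between them raises the value of (1) without changing the output.

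Theorem 2, Lemma 4(a) and Lemma 3 give the second main result.

**Theorem 4.** *If all costs have transform time $T$, then (1) can be solved in expected time $O(A(T+\log A)\log S)$. The output is always exact.*

Examples 2 and 3 now yield the last two rows of the table. For $s,a$-rectangular sets, apply either theorem to each action separately with $A=1$.

## 5. Conclusion

Robust Bellman updates with tree costs have the same order of complexity as nominal updates. With network costs, they take quasi-linear time in the size of the network. These results are asymptotic: the constant in Lemma 2 is very large, and we report no experiments. We do not know whether Theorem 4 can be made deterministic, or whether its factor $\log S$ is necessary.

## A. Technical Results

### A.1. Proof of Lemma 1

Every transport plan $x$ from $\bar p$ to $p$ satisfies

$$\sum_{i,j}x_{ij}c(i,j)+t\,z^{\mathsf T}p=\sum_{i,j}x_{ij}\big(c(i,j)+tz_j\big)\ge F(t).$$

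This proves the first claim and gives $g(u)\ge F(t)-tu$.

Let $x^+$ send all mass at each $i$ to a minimizer $j$ in $\varphi_i(t)$ with smallest $z_j$. Let $x^-$ use a minimizer with largest $z_j$. Both plans attain equality above and take time $O(T)$ to compute.

If $t>0$, their values $z^{\mathsf T}p$ are $F'_+(t)$ and $F'_-(t)$. Some convex combination therefore has value $u$ and cost $F(t)-tu$. If $t=0$, then $x^+$ has cost $F(0)=0$ and value $F'_+(0)\le u$. ∎

### A.2. Proof of Proposition 1

Place $k$ donor states at distinct points $y_1,\dots,y_k\in(0,1)$, each with mass $1/k$ and $z$-value 2. For $j=0,\dots,k$, place a receiver state at $(-1)^j(4j+1)$, with mass zero and $z$-value $4^{-j}$.

For $t\ge1$, no donor is a minimizer for donor $i$, because $2t>1-y_i+t$. Hence

$$\varphi_i(t)=\min_{0\le j\le k}\{4j+1-(-1)^jy_i+4^{-j}t\}\qquad(t\ge1).$$

Lines $j$ and $j+1$ meet at $t_{ij}=\frac43\,4^j\big(4+2(-1)^jy_i\big)$. The last factor lies in $(2,6)$. So these $k^2$ numbers exceed 1, are distinct, and increase with $j$.

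Each $t_{ij}$ is thus a breakpoint of $\varphi_i$ and, by concavity, of $F$. By Lemma 1, $g$ has a segment of slope $-t_{ij}$, and its inverse $q$ has one of slope $-1/t_{ij}$. ∎

### A.3. Proof of Lemma 2

Let $\tau^\star$ be the time of rank $k$. We bracket it by two sample quantiles, as Floyd & Rivest (1975) do. The sample is a deterministic $\varepsilon$-approximation, a standard replacement for a random sample (see Chazelle & Matoušek, 1996).

**Comparisons.** Fix $t$ and a side of $t$. Order affine functions by their values immediately on that side, where "left of $\infty$" means for all large arguments. Two passes over the forest find the affine piece of every $\varphi_x$ there, and hence every status.

A trigger with time $\tau$ fires just left of $t$ exactly when $\tau<t$, and just right of $t$ exactly when $\tau\le t$, provided that side lies in $I$. By counting, we can therefore decide in time $O(N)$ whether $t$ is less than, equal to or greater than $\tau^\star$. We stop whenever we find equality. After checking the endpoints of $I$, we may assume $\tau^\star\in I$.

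**Clusters.** Let $b$ be a large constant perfect square, chosen below. Instances with $N<b$ are solved directly. Constants in time bounds may depend on $b$, but constants in size bounds do not.

Expand nodes into paths of length zero, and connect the components by edges of infinite length. This gives a tree with $O(N)$ nodes and degrees at most three, in which each node holds at most one line or trigger. Terms with infinite distance are omitted from all minima.

Partition the tree into $K=O(N/b)$ connected *clusters*, each with at most $b$ nodes and at most three leaving edges (cf. Frederickson, 1997). To do so, root the tree at a leaf and, working upwards, cut off a subtree once it has at least $b/2$ nodes. Then, in each piece, make a singleton cluster of every degree-three node of the subtree spanned by the leaving edges. There are $O(N/b)$ such nodes, and each remaining part has at most two leaving edges. Endpoints of edges between clusters are *boundary nodes*.

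For each node $x$, list the pairwise crossing points of the functions $\delta(x,y)+\ell$, where $\ell$ is a line at a node $y$ in the cluster of $x$. There are at most $Kb^3$ points in all. By $O(\log b)$ median comparisons, shrink $I$ around $\tau^\star$ until it contains at most $K/b$ of them. The trigger times are thereby clamped to the closure of the new $I$, and the time of rank $k$ is still $\tau^\star$.

Call a cluster *bad* if one of its crossing points remains in $I$, and *good* otherwise. Bad clusters contain at most $K$ nodes in total. For $x$ in a good cluster, the minimum of the above functions is a single affine function $\ell_x$ on $I$, unless there are no such functions.

**Compression.** For any $m$ triggers, we can build in time $O(N+m)$ an instance of size $O(K+m)$ in which they have the same times.

Keep the nodes of these triggers, the boundary nodes, the nodes of bad clusters, and the branching nodes of the subtree spanned by all of them. Replace the connecting paths by edges. Delete everything else, including edges of infinite length. Nodes of bad clusters retain their lines, and each kept node $x$ of a good cluster receives $\ell_x$.

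Every new line is an original line plus a distance, so no kept $\varphi_x$ decreases. Conversely, suppose that $\varphi_x(t)$, with $t\in I$, is attained by a line at $y$. If $y$ is in a bad cluster, that line is retained. Otherwise, let $x'$ be the first node of the cluster of $y$ on the path from $x$ to $y$. This node is kept, and $\delta(x,x')+\ell_{x'}(t)\le\varphi_x(t)$. Thus each kept $\varphi_x$ is unchanged on $I$.

**Sampling.** In a good cluster, $\varphi_x$ is the minimum of $\ell_x$ and the functions $\delta(x,y)+\varphi_y$, where $y$ ranges over at most three boundary nodes. Its right slope is the least right slope among the functions attaining this minimum.

The status of a test $(x,\lambda)$ at $t\in I$ is therefore determined by pairwise comparisons of the values and right slopes of at most five functions. These are the signs of at most 20 known affine functions of the vector

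$$\big(t,\ (\varphi_y(t),\varphi'_{y,+}(t))_y\big),$$

which has dimension at most seven.

An arrangement of $20b$ hyperplanes in $\mathbb R^7$ has $O(b^7)$ faces. So the set of triggers of the cluster that fire at $t$ always belongs to a family of $O(b^7)$ sets. We list this family in constant time by testing each sign vector for feasibility.

Pad the cluster to exactly $b$ triggers with dummies that never fire. Consider $\sqrt b$ independent uniform draws from them. By Hoeffding's inequality, the probability that the sample misestimates the relative size of some set in the family by more than $b^{-1/5}$ is

$$O(b^7)\exp(-2b^{1/10}).$$

This is less than 1 for large $b$. An accurate sample therefore exists, and exhaustive search finds one in constant time.

Let $Q$ be the multiset union of these samples over the good clusters, without dummies, so that $|Q|\le K\sqrt b$. Let $\nu(t)$ and $\nu_Q(t)$ count the triggers that fire at $t$ in the whole instance and in $Q$. For every $t\in I$,

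$$|\nu(t)-\sqrt b\,\nu_Q(t)|\le E:=Kb^{4/5}+K.\tag{5}$$

**Recursion.** Put $k_-=\lfloor(k-E)/\sqrt b\rfloor$ and $k_+=\lceil(k+E)/\sqrt b\rceil$. Compress the instance to $Q$ and recursively find its times $\alpha$ and $\beta$ of ranks $k_-$ and $k_+$. A rank below 1 denotes the left endpoint of $I$, and a rank above $|Q|$ denotes the right endpoint. For $t\in I$, (5) gives the following.

- If $t<\alpha$, then $\nu_Q(t)<k_-$, so $\nu(t)<k$.
- If $t>\beta$, then $\nu_Q(t)\ge k_+$, so $\nu(t)\ge k$.
- If $\alpha<t<\beta$, then $k_-\le\nu_Q(t)\le k_+$, so $|\nu(t)-k|\le2E+\sqrt b$.

Hence $\alpha\le\tau^\star\le\beta$, and at most $4E+2\sqrt b$ triggers have times in $(\alpha,\beta)$.

Compare $\alpha$ and $\beta$ with $\tau^\star$. If neither equals it, identify the triggers with times in $(\alpha,\beta)$ by one-sided evaluations. Compress the instance to them and recurse, with the rank reduced by the number of times at most $\alpha$.

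All three recursive instances have size $O(Kb^{4/5})=O(Nb^{-1/5})$. Choose $b$ so that this is at most $N/4$. The running time then satisfies $\mathrm{time}(N)\le3\,\mathrm{time}(N/4)+O(N)$, and so it is $O(N)$. ∎

### A.4. Proof of Theorem 1

Each bundle stores its length, its total mass and its moment $\sum_k\mu_ks_k$. Each pointer to a bundle has an orientation bit. Joining and reversing bundles then take constant time, as does each rule below. Stubs with empty bundles are discarded when they arise.

**Simplifying a line $\ell$ at $x$.** Its test is decided, so one of two cases holds throughout $I$.

- If $\varphi_x<\ell$, delete the line. It attains (3) at no node $y$, since $\varphi_y\le\delta(y,x)+\varphi_x$.
- If $\varphi_x\ge\ell$, then $\varphi_x=\ell$ by (3). Declare the line *closed*. Each node keeps only one closed line.

**Simplifying a stub $((B_1,\mu,B_2),\ell)$ at $x$.** Again one of two cases holds throughout $I$.

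- If $\varphi_x+L_1<\ell+L_2$, then $\mu$ and the masses of $B_1$ take the first term in their minima. Add these masses to $\mu_x$ and replace the stub by $(B_2,\ell-L_1)$. The right side of (4) changes by a constant, which we offset in $f$.
- If $\varphi_x+L_1\ge\ell+L_2$, then $\mu$ and the masses of $B_2$ take the second term. Their contribution is affine, and we add it to $f$. Replace the stub by $(B_1,\ell+L_2)$.

The new stub is open and has smaller height.

**Removing a node $x$.** The node has degree at most two, no stub and no open line. By (3), an isolated node has a line, so there are three cases.

1. *The node has a closed line $\ell$.* Add $\mu_x\ell$ to $f$. For each edge $yx$ of length $L$, give $y$ the line $\ell+L$ and the stub $(B_{yx},\ell)$. Since $\varphi_x=\ell$, this preserves (4). No line reached through $x$ is better than $\ell$, so (3) is preserved too.

2. *The node has no line and one neighbor $y$, at distance $L$.* Then $\varphi_x=\varphi_y+L$, and a mass at position $s$ in $B_{yx}$ contributes $\varphi_y+s$ per unit. Add $\mu_x$ and the mass of $B_{yx}$ to $\mu_y$, and add the remaining constant to $f$.

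3. *The node has no line and two neighbors $y,y'$, at distances $L_1,L_2$.* Then $\varphi_x=\min\{\varphi_y+L_1,\varphi_{y'}+L_2\}$. For $0\le s\le L_1$, this gives
$$\min\{\varphi_y+s,\ \varphi_x+L_1-s\}=\min\{\varphi_y+s,\ \varphi_{y'}+L_1+L_2-s\},$$
and the symmetric identity holds on the other edge. Replace both edges by one edge $yy'$ of length $L_1+L_2$ with bundle $(B_{yx},\mu_x,B_{xy'})$.

Cases 2 and 3 change neither the lines nor the remaining distances, so they preserve (3). Removals at nonadjacent nodes do not interfere with each other. When $H$ is empty, $F=f$ is affine on $I$, as a search procedure requires.

**Size.** We claim that phase $k$ starts with at most $N_k$ nodes, at most $4N_k$ items, and bundle heights at most $k-1$. This holds for $k=1$.

Suppose that phase $k$ starts with $N\le N_k$ nodes. At least $N/2$ nodes of a forest have degree at most two. After Step 2, at most $N_k/8$ of them hold an open item. Step 3 takes the larger class of the others in a two-coloring of $H$. So the number of nodes left is at most

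$$N-\tfrac12\big(N/2-N_k/8\big)\le\tfrac{13}{16}N_k=N_{k+1}.$$

After Step 2 there are at most $N_k$ closed lines and $N_k/8$ open items. Step 3 creates at most two items per edge. This leaves at most $\frac{25}8N_k\le4N_{k+1}$ items. Each edge takes part in at most one join, so heights grow by at most one. The claim follows.

**Time.** Consider an iteration of Step 2 with $M>N_k/8$ open items. After the questions, $I$ contains none of the three quartiles, so it contains at most $M/2$ of the $2M$ trigger times. At least $M/2>N_k/16$ tests are therefore decided. We identify them by comparing statuses just inside the two ends of $I$.

Each item is simplified at most $k$ times in phase $k$. The phase thus has at most $64k$ iterations and $192k$ questions.

To ask at $t$, compute the one-sided affine pieces of all $\varphi_x$ as in Appendix A.3, and evaluate (4). Each bundle is evaluated along one root-to-leaf path, using the two cases for stubs. A question therefore takes time $O(kN_k)$. By Lemma 2, the rest of an iteration takes time $O(N_k)$. Phase $k$ takes time $O(k^2N_k)$ in total.

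The first $k$ phases, with the initial question, ask at most $1+96k(k+1)$ questions. Let $k(j)$ be the least $k\ge1$ for which this number is at least $j$. For a suitable constant $c_0$, we can take $R(j)=c_0\sum_{k\ge k(j)}k^2N_k$. Each $k$ occurs for $O(k^2)$ values of $j$, so

$$\sum_jR(j)=O\Big(n\sum_kk^4(13/16)^k\Big)=O(S).\qquad∎$$

### A.5. Proof of Theorem 2

Sort $z$ once, and let $\zeta_1>\dots>\zeta_m$ be its distinct values. For each state $i$ and each $k\le m$, define

$$\tau_{ik}=\min\{t\ge0:\varphi'_{i,+}(t)\le\zeta_k\}.$$

Every breakpoint of $F$ is among these at most $S^2$ numbers. With $\varphi'_{i,-}(\infty)=\zeta_m$, concavity gives

$$\tau_{ik}\in I\iff\varphi'_{i,-}(t_{\rm hi})\le\zeta_k<\varphi'_{i,+}(t_{\rm lo}).$$

For each $i$, the qualifying $k$ form a range. Its ends are known from the minimizers found when asking at $t_{\rm lo}$ and $t_{\rm hi}$. In time $O(S)$, we can thus count the qualifying pairs $(i,k)$ and draw one uniformly.

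If there is no such pair, $F$ is affine on $I$ and we stop. Otherwise, compute the row $c(i,\cdot)$ of the drawn pair. The lower envelope $\varphi_i$ takes time $O(S)$, because its lines are already sorted by slope. Read off $\tau_{ik}$ and ask there. One such round takes time $O(T)$.

Order the qualifying pairs by $\tau_{ik}$, breaking ties arbitrarily. With probability at least $1/2$, at most three quarters of them lie on each side of the drawn pair. In that event at most three quarters survive, whatever the answer. The expected number of rounds is therefore $O(\log S)$. ∎

### A.6. Proof of Lemma 3

The interval $J=\bigcap_a[F'_{a,+}(t_a),F'_{a,-}(t_a)]$ contains $u^\star$. By Lemma 1, $G$ agrees on $J$ with the affine function

$$h(u)=\sum_a\big(F_a(t_a)-t_au\big).$$

We can thus compute $u^\star$ as the least $u\in J$ with $h(u)\le\kappa$. Lemma 1 then gives distributions $p_a^\star$ with $\sum_aW_a(p_a^\star)\le\kappa$ and $z_a^{\mathsf T}p_a^\star\le u^\star$ for all $a$. No decision rule earns more than $u^\star$ against them.

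It remains to find a decision rule that guarantees $u^\star$. If $u^\star=\underline z_a$ for some $a$, play that action.

Otherwise, the first alternative of (2) holds for all actions. Then $J$ contains points to the left of $u^\star$, and $h>\kappa$ at all of them. It follows that $h(u^\star)=\kappa$ and $\sum_at_a>0$. For every feasible $(p_a)$, Lemma 1 gives

$$\sum_at_a\,z_a^{\mathsf T}p_a\ge\sum_aF_a(t_a)-\kappa=u^\star\sum_at_a.$$

So $d_a^\star=t_a/\sum_{a'}t_{a'}$ guarantees $u^\star$, and $(d^\star,p^\star)$ is a saddle point. ∎

### A.7. Proof of Lemma 4

Run each procedure until it finishes or waits for an answer. Maintain $J$ and $h$ as in Appendix A.6, but over the finished actions only, starting from $J=\mathbb R$ and $h=0$. Then $u^\star\in J$, the function $h$ is nonincreasing, and on $J$ it equals the sum of $g_a$ over the finished actions. A number outside $J$ can be compared with $u^\star$ immediately.

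A waiting action that has asked at $t_a$ needs to know whether $u_a=F'_{a,+}(t_a)$ is at least $u^\star$. By Lemma 1, we know $\xi_a:=g_a(u_a)=F_a(t_a)-t_au_a$.

**(a)** Keep the waiting $u_a$ in a balanced search tree, and maintain $\Xi=\sum\xi_a$ over the waiting actions. Let $u_{\min}$ and $u_{\max}$ be the extreme values. If either lies outside $J$, answer its question. Otherwise, since every $g_a$ is nonincreasing,

$$G(u_{\max})\le\Xi+h(u_{\max})\le G(u_{\min}).$$

If the middle term is at most $\kappa$, then $u_{\max}\ge u^\star$. If not, then $u_{\min}<u^\star$. In either case we answer one question, resume its procedure, and update the data in time $O(\log A)$.

**(b)** Give weight $4^{-j_a}$ to a waiting action that has received $j_a$ answers. In each round, compute a weighted median $\hat u$ of the waiting $u_a$ and decide whether $\hat u\ge u^\star$. If so, answer yes to all $u_a\ge\hat u$. If not, answer no to all $u_a\le\hat u$. At least half of the weight is divided by four or removed. After $k$ rounds, the total weight is therefore at most $A(5/8)^k$.

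To make the decision, let $u_{\rm lo}$ be the largest earlier median below $u^\star$, and $u_{\rm hi}$ the smallest earlier median that is at least $u^\star$. Initially these are $-\infty$ and $\infty$. The decision is immediate unless

$$\hat u\in J\cap(u_{\rm lo},u_{\rm hi})\quad\text{and}\quad\hat u\ge\max_a\underline z_a,$$

where the maximum is computed once, in time $O(SA)$.

In the remaining case, every answer given so far is also correct for the hidden number $\hat u$. Run each waiting procedure from its current state to completion, answering according to $\hat u$. Then restore its state from a log of the changes. By (2) and Lemma 1, these trial runs give $g_a(\hat u)$. Adding $h(\hat u)$ gives $G(\hat u)$, which we compare with $\kappa$.

A round takes time $O(\sum_aR(j_a))$, with the sum over the waiting actions. After $k$ rounds, the number of waiting actions with $j_a<k/6$ is at most $A(5/8)^k4^{k/6}\le A(4/5)^k$. The total time of all rounds is thus

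$$O\Big(\sum_{k\ge0}\big[A(4/5)^kR(0)+A\,R(\lfloor k/6\rfloor)\big]\Big)=O\Big(A\sum_jR(j)\Big).\qquad∎$$
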